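\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AC}{AC_{(N,c)}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cNP}{\mathsf{NP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\ch}{ch}

\title{An Approximation Scheme for Maximizing Non-Negative\\ Shareable Costs in Spanning Tree Games,\\ and a 2-Approximation with Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much can be charged to the agents of a minimum cost spanning tree (MST) game if no proper coalition may pay more than its own connection cost. Zou, Lin, Uetz and Walter proved that this problem is $\cNP$-hard and gave a 2-approximation for non-negative cost shares. We replace the factor 2 by an efficient approximation scheme: for non-negative cost shares, a $(1-\eps)$-fraction of the optimum can be allocated in time $2^{O(\eps^{-1/2}\log(1/\eps))}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, the exponent $1/2$ cannot be lowered. We then allow negative cost shares, or subsidies, for which the existence of an approximation algorithm was left open. For this version we give a 2-approximation, and we show that it has no polynomial-time approximation scheme unless $\cP=\cNP$. Both algorithms work for arbitrary non-negative edge weights and satisfy all stability constraints exactly.
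\end{abstract}

\section{Introduction}

How closely can an efficient algorithm approach the largest total charge that the users of a network will accept? In a minimum cost spanning tree (MST) game, agents must be connected to a supplier, and every coalition has the option to build its own tree. The cost shares under which no \emph{proper} coalition prefers that option form the \emph{almost core}, introduced by Zou, Lin, Uetz and Walter~\cite{ZLUW}. They show that maximizing the total charge over the almost core is $\cNP$-hard, and their main algorithmic result is a 2-approximation for non-negative cost shares. They ask for lower bounds on approximability, and whether their guarantee can be extended to cost shares of arbitrary sign.

Our contributions are the following. For non-negative cost shares, we give a deterministic algorithm that achieves a $(1-\eps)$-fraction of the optimum on an instance $I$ in time
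\[
2^{O(\eps^{-1/2}\log(1/\eps))}\cdot |I|^{O(1)}
\]
(Theorem~\ref{thm:scheme}). The dependence on $\eps$ is close to best possible: under the Exponential Time Hypothesis (ETH), not even time $|I|^{O(\eps^{-\beta})}$ suffices for a constant $\beta<1/2$ (Theorem~\ref{thm:eth}). For cost shares of arbitrary sign, where the algorithm of~\cite{ZLUW} has no finite guarantee, we give a polynomial-time 2-approximation (Theorem~\ref{thm:two}). This version has no approximation scheme unless $\cP=\cNP$ (Theorem~\ref{thm:apx}). Hence, unless $\cP=\cNP$, subsidies make approximation strictly harder, although exact optimization with subsidies reduces to exact optimization without them~\cite[Thm.~6]{ZLUW}.

Section~\ref{sec:def} defines the two problems, and Section~\ref{sec:related} reviews earlier work and the ideas we take from it. The lower bounds are proved in Section~\ref{sec:hard}, and the algorithms are developed in Section~\ref{sec:alg}. Section~\ref{sec:concl} lists some remaining questions.

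\section{Core and Almost Core for MST Games}\label{sec:def}

An instance is a complete graph $G=(N\cup\{0\},E)$ with non-negative rational edge weights $w$. Here $N$ is a set of $n\ge2$ agents and $0$ is the supplier. The triangle inequality is not assumed. The cost $c(S)$ of a coalition $S\subseteq N$ is the weight of a minimum spanning tree of the subgraph induced by $S\cup\{0\}$. We write $x(S)=\sum_{v\in S}x_v$, and likewise for weights of edge sets. The almost core is
\[
\AC\coloneqq\{x\in\R^N : x(S)\le c(S)\ \ \forall S\subsetneq N\},
\]
and the core consists of its elements with $x(N)=c(N)$. We consider the linear programs
\begin{align}
\OPT_+&\coloneqq\max\{x(N): x\in\AC,\ x\ge0\},\label{eq:plus}\\
\OPT&\coloneqq\max\{x(N): x\in\AC\}.\label{eq:free}
\end{align}
An approximation algorithm must always return a feasible allocation. It is a 2-approximation if the value of that allocation is at least half the optimum.

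Fix a minimum spanning tree $T$ of $G$, rooted at $0$, and let $K\coloneqq c(N)$ be its weight. For $v\in N$, let $\pa(v)$ be its parent, $\ch(v)$ the set of its children, and $T_v$ the set of its descendants, including $v$. A \emph{leaf} is an agent without children. The \emph{Bird allocation} $y_v\coloneqq w(v,\pa(v))$ lies in the core~\cite{Bird,GH81}. Consequently $K\le\OPT_+\le\OPT$.

\section{Related Results and Techniques}\label{sec:related}

The closest work is~\cite{ZLUW}. Its hardness result is derived from the work of Faigle, Kern and Paulusma on least cores~\cite{FKP}. Its 2-approximation for~\eqref{eq:plus} raises the Bird share of the last agent connected by Prim's algorithm~\cite[Thm.~7]{ZLUW}. We know of no better guarantee for~\eqref{eq:plus} on general MST games, and of no earlier constant guarantee for~\eqref{eq:free}. We call their algorithm once, to estimate $\OPT_+$. Our treatment of trees with many leaves adapts their averaging argument~\cite[Prop.~2]{ZLUW}.

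Testing membership in the core of an MST game is co$\cNP$-hard, as shown by Faigle et al.~\cite{FKFH}. Dvo\v{r}\'ak, Kakatelis and Knop~\cite{DKK} study the parameterized complexity of that test. The layout of our reduction, with a hub, a Steiner agent and a covering instance, follows~\cite{FKFH}; a vertex cover version appears in~\cite{DKK}. Deriving time lower bounds for approximation schemes from short PCPs is an idea of Marx~\cite{Marx}.

Granot and Huberman~\cite{GH84} showed that the core is determined by the coalitions whose complement is connected in $T$. Lemma~\ref{lem:pieces} carries this idea over to the almost core. We prove it by an uncrossing argument that both algorithms need again.

The analysis with subsidies uses the Lagrangian multiplier preserving guarantee of Goemans and Williamson for prize-collecting Steiner trees~\cite{GW,CRW}. Gholami et al.~\cite{Gholami} recently obtained such a guarantee with a factor below 2. Theirs is stated relative to the integer optimum, whereas our proof needs one relative to a linear relaxation.

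\section{Computational Complexity of Approximation}\label{sec:hard}

We first observe that~\eqref{eq:free} contains the problem of finding a coalition of least cost per member.

\begin{lemma}\label{lem:star}
Let $(L,c_0)$ be an MST game with $\ell=|L|$, and let $\mu\coloneqq\min_{\emptyset\ne S\subseteq L}c_0(S)/|S|$. Add an agent $r$ that is joined to $0$ and to all of $L$ by edges of weight zero. Then the resulting game has $\OPT=\mu$, attained by $x_r=-(\ell-1)\mu$ and $x_u=\mu$ for $u\in L$.
\end{lemma}
\begin{proof}
Coalitions containing $r$ have cost zero, and all others keep their cost. So the stated allocation is feasible and has value $\mu$. Conversely, any feasible $x$ satisfies $x(N\setminus\{u\})\le0$, that is, $x_u\ge x(N)$, for all $u\in L$. Hence $|S|\,x(N)\le x(S)\le c_0(S)$ for all $S\subseteq L$.
\end{proof}

Let $J$ be a graph with $m\ge1$ edges, no isolated vertices, and vertex cover number $\tau$. Let $L$ consist of a hub $g$, the vertices of $J$, and two agents $e',e''$ for each edge $e$ of $J$. Thus $\ell\le4m+1$. Put
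\[
w(0,g)=\tfrac m3+1,\qquad w(g,v)=1,\qquad w(v,e')=1\ \text{ if } v\in e,\qquad w(e',e'')=0
\]
for vertices $v$ and edges $e$ of $J$. All other pairs are \emph{dummy edges} of weight $\ell$.

\begin{lemma}\label{lem:vc}
For this game $\mu=\varphi(\tau)$, where $\varphi(z)\coloneqq\dfrac{z+4m/3+1}{z+2m+1}=1-\dfrac{2m/3}{z+2m+1}$.
\end{lemma}
\begin{proof}
Write $\varphi=\varphi(\tau)$ and note that $2/3\le\varphi<1$. The hub, a minimum vertex cover and all agents $e',e''$ form a coalition with ratio $\varphi$.

Now take any non-empty $S\subseteq L$ and a minimum spanning tree for it. If the tree uses a dummy edge, then $c_0(S)\ge\ell\ge|S|$. Otherwise $g\in S$, every $e''\in S$ is a leaf attached to $e'$, and the parent of every $e'\in S$ is an end of $e$. Let $S$ contain $i$ vertices of $J$ and $j$ agents of type $e'$. Then $c_0(S)=m/3+1+i+j$ and $|S|\le1+i+2j$. Moreover $\tau\le i+m-j$, because the $i$ vertices cover at least $j$ edges. Therefore
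\begin{align*}
c_0(S)-\varphi|S|&\ge \tfrac m3+1-\varphi+(1-\varphi)i-(2\varphi-1)j\\
&\ge \tfrac m3+1-\varphi+(1-\varphi)(\tau-m)-(3\varphi-2)j.
\end{align*}
The last expression is non-increasing in $j$ and vanishes for $j=m$.
\end{proof}

We use the following known fact. It is Dinur's PCP theorem with quasi-linear proof length~\cite{Dinur}, composed with the linear-size reductions from Max-3SAT to its bounded-occurrence version and on to bounded-degree vertex cover~\cite{PY}.

\begin{proposition}[\cite{Dinur,PY}]\label{prop:gap}
There are a constant $\gamma\in(0,1]$ and a polynomial-time algorithm that maps a 3-CNF formula with $\sigma$ clauses to a graph $J$ with $m\le\sigma(\log\sigma)^{O(1)}$ edges and an integer $0\le k\le m$, such that $\tau\le k$ if the formula is satisfiable, and $\tau\ge k+\gamma m$ otherwise.
\end{proposition}

\begin{theorem}\label{thm:apx}
There is a constant $\eps_0>0$ such that, unless $\cP=\cNP$, no polynomial-time algorithm finds a solution of~\eqref{eq:free} with value at least $(1-\eps_0)\OPT$ for all MST games.
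\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:star} and~\ref{lem:vc} to the graph from Proposition~\ref{prop:gap}. The function $\varphi$ is increasing, and
\[
\varphi(k+\gamma m)-\varphi(k)\ge\frac{(2m/3)\,\gamma m}{4m\cdot5m}=\frac{\gamma}{30}.
\]
So knowing $\OPT=\varphi(\tau)$ from below within an additive error $\gamma/31$ decides satisfiability. As $\OPT<1$, we may take $\eps_0=\gamma/31$.
\end{proof}

Without subsidies, the same instances bound the running time of an approximation scheme. Recall that ETH excludes algorithms for 3SAT with running time $2^{o(\sigma)}$, where $\sigma$ is the number of clauses~\cite{IPZ}.

\begin{theorem}\label{thm:eth}
Consider an algorithm that, given an MST game $I$ and $\eps\in(0,1/2]$, finds a solution of~\eqref{eq:plus} with value at least $(1-\eps)\OPT_+$. Unless $\cP=\cNP$, its running time is not polynomial in $|I|$ and $1/\eps$. Unless ETH fails, it is not $|I|^{O(\eps^{-\beta})}$ for any constant $0<\beta<1/2$.
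\end{theorem}
\begin{proof}
Take the game from the previous proof and, as in~\cite[Thm.~6]{ZLUW}, add a constant to all edge weights, here $\ell$. This adds $\ell|S|$ to $c(S)$ and translates the almost core by $\ell$ in every coordinate. Since $\mu<1$, the optimal allocation of Lemma~\ref{lem:star} becomes non-negative. So the new game has $\OPT_+=n\ell+\varphi(\tau)$, and accuracy $\eps=\gamma/(31(n\ell+1))$ decides satisfiability. We have $1/\eps=O(m^2)$ and $|I|=m^{O(1)}$, which gives the first claim. The second follows from $|I|^{O(\eps^{-\beta})}=2^{O(m^{2\beta}\log m)}=2^{o(\sigma)}$.
\end{proof}

\section{Approximation Algorithms for MST Games}\label{sec:alg}

If the supplier has at least two children $u$ in $T$, then the sets $T_u$ are proper coalitions that partition $N$, and $c(T_u)\le y(T_u)$. In that case $y$ is optimal for both problems. From now on we assume that the supplier has a single child $r$, so that $T_r=N$.

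\subsection{Preliminaries}

Let $T^\circ$ arise from $T$ by subdividing each edge $\{v,\pa(v)\}$ with a new node $\bar v$. For a pair $f$ of nodes of a tree, $P_f$ denotes the path between them in that tree. For distinct nodes $i,j$ of $T^\circ$, define
\[
d(i,j)\coloneqq\min\{w(e): e\in E,\ \text{the path $P_e$ in $T^\circ$ contains $i$ and $j$}\}.
\]
These values can be computed in polynomial time, and they have two properties.
\begin{itemize}
\item[(D1)] $d(e)\le w(e)$ for all $e\in E$. Equality holds for the edges of $T$, since $T$ is a minimum spanning tree.
\item[(D2)] If $P_{f'}$ is a subpath of $P_f$, then $d(f')\le d(f)$.
\end{itemize}
By (D2), the following operation does not increase $d$-weights.

\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $\Theta$ be a tree, $U$ a non-empty set of its nodes, and $F$ any tree with node set $U$. Paths are taken in $\Theta$. There are a tree $F'$ on $U$ and a bijection $f\mapsto f'$ from the edges of $F$ to those of $F'$ such that:
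\begin{itemize}
\item[(a)] $P_{f'}$ is a subpath of $P_f$ and has no interior node in $U$.
\item[(b)] $F'$ is the edge-disjoint union of all edges of $\Theta$ with both ends in $U$ and, for each component $Q$ of $\Theta-U$, a tree $F'_Q$ on the set of neighbors of $Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $u\in U$ is interior to $P_f$ for an edge $f=\{i,j\}$ of $F$. Say that $u$ lies in the component of $F-f$ that contains $i$. Replacing $f$ by $\{u,j\}$ gives a tree and shortens one path. Repeating this yields~(a).

Let $F'_Q$ consist of the edges of $F'$ whose paths meet $Q$. By~(a), the interior of such a path lies in $Q$, so its ends are neighbors of $Q$. Every other edge of $F'$ has both ends in one component of $\Theta-Q$. Each of these components contains exactly one neighbor of $Q$. As $F'$ is connected, $F'_Q$ must connect all neighbors of $Q$.

The edges of $F'$ in no $F'_Q$ have paths without interior, so they are edges of $\Theta$. Conversely, an edge of $\Theta$ with both ends in $U$ lies on the path of some edge of $F'$, by connectivity. By~(a), it equals that edge.
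\end{proof}

A \emph{piece} is a non-empty set $R\subseteq N$ that is connected in $T$. Its \emph{top} is its vertex $v$ closest to the supplier. Let $A(R)$ be the set of agents outside $R$ whose parent is in $R$. Then $A(R)$ is an \emph{antichain}, meaning that none of its members is an ancestor of another. The map $R\mapsto A(R)$ is a bijection from the pieces with top $v$ to the antichains in $T_v\setminus\{v\}$, including the empty one.

The set of neighbors of $R$ is $\partial R\coloneqq A(R)\cup\{\pa(v)\}$. Let $E_R$ be the set of edges of $T$ with at least one end in $R$. Let $D(R)$ be the least $d$-weight of a tree on $\partial R$; we also write $D(v,A)$ for it, where $A=A(R)$. For an allocation $x$ with \emph{surplus} $\delta\coloneqq x(N)-K$, define the slack
\[
s_x(R)\coloneqq x(R)+D(R)-w(E_R)-\delta .
\]

\begin{lemma}\label{lem:pieces}
An allocation $x$ with surplus $\delta\ge0$ lies in $\AC$ if and only if $s_x(R)\ge0$ for all pieces $R$.
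\end{lemma}
\begin{proof}
Each component of $T-R$ contains exactly one vertex of $\partial R$. For $i,j\in\partial R$, an edge attaining $d(i,j)$ joins the components of $i$ and $j$. Hence $c(N\setminus R)\le K-w(E_R)+D(R)$. If $x\in\AC$, then also $K+\delta-x(R)\le c(N\setminus R)$, and so $s_x(R)\ge0$.

Conversely, let $S\subsetneq N$, and let $R_1,\dots,R_k$ be the components of $T[N\setminus S]$, where $k\ge1$. Uncross a minimum spanning tree for $S$, with $\Theta=T$ and $U=S\cup\{0\}$. By (D1), (D2) and Lemma~\ref{lem:uncross},
\[
c(S)\ge K+\sum_{i=1}^k\bigl(D(R_i)-w(E_{R_i})\bigr)\ge K+k\delta-x(N\setminus S)\ge x(S).\qedhere
\]
\end{proof}

Both algorithms describe an allocation by its \emph{prizes} $\pi_v\coloneqq y_v+x(T_v)-y(T_v)$. This change of variables is invertible, with
\begin{equation}\label{eq:inverse}
x_v=\pi_v-\sum_{u\in\ch(v)}(\pi_u-y_u),\qquad \delta=\pi_r-y_r.
\end{equation}
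For a piece $R$ with top $v$ and $A=A(R)$ we have $w(E_R)=y(R)+y(A)$, and therefore
\begin{equation}\label{eq:identity}
x(R)-w(E_R)=\pi_v-y_v-\pi(A).
\end{equation}
So $s_x(R)\ge0$ is equivalent to
\begin{equation}\label{eq:rec}
\pi_v\ge\delta+y_v+\pi(A)-D(v,A).
\end{equation}
For fixed $\delta$, the right-hand side involves only prizes of proper descendants of $v$, and it is non-decreasing in them. This allows us to compute prizes from the leaves upwards.

\subsection{Approximation Scheme without Subsidies}

Let $\eps\in(0,1/2]$, and let $W$ be twice the value found by the 2-approximation of~\cite[Thm.~7]{ZLUW}. Then $\OPT_+\le W\le2\,\OPT_+$. Put
\[
b\coloneqq\bigl\lceil\sqrt{8/\eps}\,\bigr\rceil,\qquad \eta\coloneqq W/b^2 .
\]
In this subsection all paths are taken in $T$. A tree $F$ on a set of vertices of $T$ is \emph{narrow} if every vertex of $T$ is interior to at most $2b$ of the paths $P_f$, $f\in F$.

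The algorithm enforces~\eqref{eq:rec} exactly for single-vertex pieces, and otherwise looks only at narrow trees. We will see that a piece $R$ is then violated by at most $3\eta|A(R)|$, and that all these violations can be repaired together at a total cost of $3\eta$. The following subroutine handles narrow trees.

\begin{lemma}\label{lem:dp}
Suppose that $W>0$ and that $T$ has fewer than $b^2$ leaves. Given $v\in N$ and numbers $\pi_u\in[0,W]$ for $u\in T_v\setminus\{v\}$, one can compute with $b^{O(b)}n^{O(1)}$ arithmetic operations a number $g_v$ such that:
\begin{itemize}
\item[(a)] $g_v\le\pi(A)-D(v,A)$ for some antichain $A\subseteq T_v\setminus\{v\}$.
\item[(b)] $g_v\ge\pi(A)-d(F)-\eta|A|$ for every antichain $A\subseteq T_v\setminus\{v\}$ and every narrow tree $F$ on $A\cup\{\pa(v)\}$. In particular, $g_v\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $p=\pa(v)$. Call two vertices of $T_v\setminus\{v\}$ equivalent if their subtrees contain the same leaves and they have the same value $\lfloor\pi_u/\eta\rfloor$. Each class lies on a path to the root. Let $C$ consist of the highest vertex of each class. The leaf sets form a laminar family, so there are at most $2b^2$ of them, and $|C|\le2b^2(b^2+1)$.

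Given $A$ and $F$ as in~(b), replace each $u\in A$ by the highest vertex of its class. The leaf sets remain pairwise disjoint, so we again have an antichain. Every path shrinks to a subpath, so the tree stays narrow and its $d$-weight does not increase. Each prize drops by at most $\eta$. Hence it suffices to achieve~(a) together with $g_v\ge\pi(A)-d(F)$ for all antichains $A\subseteq C$ and narrow trees $F$ on $A\cup\{p\}$.

\emph{The table.} An \emph{arc} has a tail in $C$, a different head in $C\cup\{p\}$, and a label from $\{0,\dots,|C|\}$ at each end, the label at the tail being strictly larger. There are $b^{O(1)}$ arcs. For $u\in T_v$ with children $u_1,\dots,u_k$, let $X_{u,i}\coloneqq T_{u_1}\cup\dots\cup T_{u_i}$ for $0\le i\le k$. The \emph{clusters} are these sets and the sets $T_u$ with $u\in T_v\setminus\{v\}$, treated as formally distinct.

For every cluster $X$ and every set $\Gamma$ of at most $2b$ arcs, each with exactly one end in $X$, we define $\Psi(X,\Gamma)$ as follows. A maximum over no options is $-\infty$.
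\begin{enumerate}
\item $\Psi(X_{u,0},\emptyset)=0$.
\item For $i\ge1$, split $\Gamma$ into the arcs $\Gamma_1$ with an end in $X_{u,i-1}$ and the arcs $\Gamma_2$ with an end in $T_{u_i}$. Then
\[
\Psi(X_{u,i},\Gamma)=\max_{\Gamma'}\bigl\{\Psi(X_{u,i-1},\Gamma_1\cup\Gamma')+\Psi(T_{u_i},\Gamma_2\cup\Gamma')-d(\Gamma')\bigr\},
\]
where $\Gamma'$ ranges over the sets of arcs between $X_{u,i-1}$ and $T_{u_i}$ for which both unions have at most $2b$ elements.
\item $\Psi(T_u,\Gamma)$ is the maximum of the following options. If no arc of $\Gamma$ has $u$ as an end, then $\Psi(X_{u,k},\Gamma)$ is an option. If all arcs of $\Gamma$ have $u$ as an end, with one common label at $u$, and exactly one of them has tail $u$, then $\pi_u$ is an option.
\end{enumerate}
Let $g_v$ be the maximum of $\Psi(X_{v,|\ch(v)|},\Gamma)-d(\Gamma)$ over all $\Gamma$. Here all arcs of $\Gamma$ have head $p$. There are $O(n)$ clusters, and $b^{O(b)}$ choices of $\Gamma$ and $\Gamma'$ for each, which gives the running time.

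\emph{Proof of (a).} By induction over the three rules, every finite entry $\Psi(X,\Gamma)$ equals $\pi(A)-d(\Lambda)$ for an antichain $A\subseteq C\cap X$ and a set $\Lambda$ of arcs within $A$ such that the following holds. All ends in $X$ of arcs of $\Gamma$ belong to $A$. Each $u\in A$ is the tail of exactly one arc of $\Gamma\cup\Lambda$, and it has the same label in all arcs of $\Gamma\cup\Lambda$ that contain it.

Consider the entry that defines $g_v$. Starting from any $u\in A$ and following outgoing arcs, the labels decrease, so we reach $p$. Thus $\Gamma\cup\Lambda$ is a tree on $A\cup\{p\}$, and its $d$-weight is at least $D(v,A)$.

\emph{Proof of (b).} Let $A\subseteq C$ be an antichain, $R$ its piece with top $v$, and $F$ a narrow tree on $A\cup\{p\}$. Orient $F$ towards $p$ and label each vertex by its depth in $F$. Let $\Gamma_X$ be the set of arcs of $F$ with exactly one end in $X$.

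Consider the clusters $X=X_{u,i}$ and $X=T_{u_i}$ with $u\in R$. The path of every arc in $\Gamma_X$ has $u$ as an interior vertex, so $|\Gamma_X|\le2b$. Induction over these clusters gives $\Psi(X,\Gamma_X)\ge\pi(A\cap X)-d(F[X])$. Indeed, in rule~2 take the arcs of $F$ between the two parts, and in rule~3 take the first option for a vertex of $R$ and the second for a vertex of $A$. Hence $g_v\ge\pi(A)-d(F)$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Approximation scheme for problem~\eqref{eq:plus}}\label{alg:scheme}
\KwIn{An MST game and $\eps\in(0,1/2]$.}
\KwOut{A non-negative almost core allocation.}
\lIf{$W=0$ or $T$ has at least $b^2$ leaves}{\Return $y$}
\For{$\delta=3\eta,4\eta,\dots$ with $K+\delta\le W$}{
 \For{$v\in N$, children before parents}{
  Compute $g_v$ by Lemma~\ref{lem:dp}.\;
  $\pi_v\coloneqq\max\Bigl\{\sum_{u\in\ch(v)}(\pi_u-y_u),\ \ \delta+y_v+\pi(\ch(v))-D(v,\ch(v)),\ \ \delta+y_v+g_v\Bigr\}$.\label{line:max}\;
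  \lIf{$\pi_v>W$}{continue with the next $\delta$}
 }
 \If{$\pi_r=\delta+y_r$}{
  Accept $\delta$, and compute $x$ from $\pi$ by~\eqref{eq:inverse}.\;
  Store the allocation $x'$ with $x'_v\coloneqq x_v+3\eta\,(|\ch(v)|-1)$ for all $v\in N$.\;
 }
}
\Return an allocation of largest value among $y$ and the stored ones.\;
\end{algorithm}

The scheme is given as Algorithm~\ref{alg:scheme}. Since $g_v\ge0$, line~\ref{line:max} ensures $\pi_v\ge\delta+y_v\ge0$. So the subroutine is only called with prizes in $[0,W]$. In the next three lemmas we assume that the algorithm does not stop in its first line.

\begin{lemma}\label{lem:accept}
Every $\delta\in\{3\eta,4\eta,\dots\}$ with $K+\delta\le\OPT_+$ is accepted.
\end{lemma}
\begin{proof}
Scaling down an optimal solution gives a non-negative $x^*\in\AC$ with surplus $\delta$. Its prizes satisfy $\pi^*_v\le x^*(T_v)\le W$. They also satisfy~\eqref{eq:rec} for all pieces, and $\pi^*_v\ge\sum_{u\in\ch(v)}(\pi^*_u-y_u)$ because $x^*_v\ge0$.

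Suppose that $\pi_u\le\pi^*_u$ for all proper descendants $u$ of $v$. Then each of the three terms in line~\ref{line:max} is at most $\pi^*_v$, the third one by Lemma~\ref{lem:dp}(a). So $\pi\le\pi^*$ by induction. In particular no prize exceeds $W$, and $\delta+y_r\le\pi_r\le\pi^*_r=\delta+y_r$.
\end{proof}

The next lemma is the main step of the analysis. It cuts an arbitrary piece into parts with narrow trees, and it is here that non-negativity is essential.

\begin{lemma}\label{lem:split}
If $\delta$ is accepted, then $x\ge0$, the surplus of $x$ is $\delta$, and $s_x(R)\ge-3\eta|A(R)|$ for every piece $R$.
\end{lemma}
\begin{proof}
The first two claims follow from~\eqref{eq:inverse}, the first term in line~\ref{line:max}, and $\pi_r=\delta+y_r$. By~\eqref{eq:identity} and Lemma~\ref{lem:dp}(b), the other two terms give
\begin{equation}\label{eq:local}
x(Q)+d(F_Q)-w(E_Q)\ge\delta-\eta|A(Q)|
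\end{equation}
for every piece $Q$ and every tree $F_Q$ on $\partial Q$, provided that $|Q|=1$ or $F_Q$ is narrow.

Let $R$ be a piece, $a\coloneqq|A(R)|$, and $F$ a tree on $\partial R$ with $d(F)=D(R)$. We may assume $s_x(R)<0$. Then $d(F)<\delta+w(E_R)\le\delta+K\le W$. Call an edge of $F$ \emph{heavy} if its $d$-weight exceeds $W/b=b\eta$, and \emph{light} otherwise. There are fewer than $b$ heavy edges.

\emph{Step 1: a separator.} We construct a set $M_0\subseteq R$. Put $\kappa(u)=1$ for $u\in A(R)$, and process the vertices $u\in R$ with children before parents. If $\kappa(\ch(u))>b$, add $u$ to $M_0$ and put $\kappa(u)=1$. Otherwise put $\kappa(u)=\kappa(\ch(u))$.

The count starts at $a$ in total, and each addition to $M_0$ lowers it by at least $b$. So $|M_0|\le a/b$. For a component $Q_0$ of $T[R\setminus M_0]$ with top $q$ we have $|A(Q_0)|=\kappa(q)\le b$, and hence $|\partial Q_0|\le b+1$.

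\emph{Step 2: cutting.} Let $M$ be the set of vertices of $M_0$ that lie on the path of a light edge. In the exceptional case $M=R$, remove one vertex from $M$. Attach each $u\in M$ to $F$ by a new edge, which joins $u$ to an end of a light edge whose path contains $u$. By (D2), each new edge has $d$-weight at most $b\eta$. We call the new edges light as well.

Uncross the resulting tree, with $\Theta=T[R\cup\partial R]$ and $U=\partial R\cup M$. Edges remain heavy or light under the bijection of Lemma~\ref{lem:uncross}. We obtain a tree $F'$ with
\begin{equation}\label{eq:cost}
d(F')\le D(R)+|M|\,b\eta\le D(R)+a\eta .
\end{equation}
Let $\mathcal Q$ be the family of components of $T[R\setminus M]$. It is non-empty.

\emph{Step 3: inequality~\eqref{eq:local} applies to every $F'_Q$, $Q\in\mathcal Q$.} In the exceptional case, $\mathcal Q$ consists of one single-vertex piece. Otherwise we show that $F'$ is narrow.

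The path of a light edge of $F'$ is a subpath of the path of a light edge of $F$. An interior vertex of it that lies in $M_0$ would therefore lie in $M\subseteq U$, contrary to Lemma~\ref{lem:uncross}(a). So no light path of $F'$ has an interior vertex in $M_0\cup\partial R$.

Now let $u$ lie in a component $Q_0$ of $T[R\setminus M_0]$. A light path of $F'$ through $u$ has its interior in $Q_0$ and its ends in $U$, hence in $\partial Q_0$. The corresponding edges form a forest on $\partial Q_0$, so there are at most $b$ of them. Together with the heavy edges, at most $2b$ paths have any given vertex in their interior. So $F'$ is narrow, and so are its subtrees $F'_Q$.

\emph{Step 4: summation.} Let $E_0$ be the set of edges of $\Theta$ with both ends in $U$. Then $w(E_R)=w(E_0)+\sum_Q w(E_Q)$. By Lemma~\ref{lem:uncross}(b) and (D1), also $d(F')=w(E_0)+\sum_Q d(F'_Q)$. The sets $A(Q)$ are disjoint subsets of $A(R)\cup M$, so $\sum_Q|A(Q)|\le2a$. Using $x(M)\ge0$, \eqref{eq:cost} and~\eqref{eq:local}, we get
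\begin{align*}
x(R)+D(R)-w(E_R)&\ge\sum_{Q\in\mathcal Q}\bigl(x(Q)+d(F'_Q)-w(E_Q)\bigr)-a\eta\\
&\ge|\mathcal Q|\,\delta-3a\eta\ \ge\ \delta-3a\eta.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:repair}
If $\delta$ is accepted, then $x'$ is feasible for~\eqref{eq:plus}, and $x'(N)=K+\delta-3\eta$.
\end{lemma}
\begin{proof}
Only the shares of leaves decrease, and a leaf $v$ has $x_v=\pi_v\ge\delta\ge3\eta$. So $x'\ge0$. For every piece $R$ we have $\sum_{v\in R}(|\ch(v)|-1)=|A(R)|-1$. Taking $R=N$ shows that $x'$ has surplus $\delta-3\eta\ge0$. For general $R$, Lemma~\ref{lem:split} gives
\[
s_{x'}(R)=s_x(R)+3\eta\,(|A(R)|-1)+3\eta\ge0.
\]
Hence $x'\in\AC$ by Lemma~\ref{lem:pieces}.
\end{proof}

\begin{theorem}\label{thm:scheme}
For every MST game $I$ and every $\eps\in(0,1/2]$, a non-negative almost core allocation of value at least $(1-\eps)\OPT_+$ can be computed in time $2^{O(\eps^{-1/2}\log(1/\eps))}\cdot|I|^{O(1)}$.
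\end{theorem}
\begin{proof}
We use Algorithm~\ref{alg:scheme}, whose output is feasible by Lemma~\ref{lem:repair}. If $W=0$, then $y$ is optimal. Suppose that $T$ has $\ell\ge b^2$ leaves. Each leaf $v$ satisfies $c(N\setminus\{v\})\le K$. So an optimal solution $x^*\ge0$ obeys
\[
(\ell-1)\,x^*(N)\le\sum_{v\text{ leaf}}x^*(N\setminus\{v\})\le\ell K,
\]
and $y(N)=K\ge(1-1/\ell)\OPT_+\ge(1-\eps)\OPT_+$.

In the remaining case, let $\delta\ge0$ be the largest multiple of $\eta$ with $K+\delta\le\OPT_+$. If $\delta<3\eta$, then $y(N)>\OPT_+-3\eta$. Otherwise $\delta$ is accepted by Lemma~\ref{lem:accept}, and the stored allocation has value greater than $\OPT_+-4\eta$. The guarantee follows from $4\eta\le8\,\OPT_+/b^2\le\eps\,\OPT_+$.

The algorithm calls the subroutine at most $b^2n$ times, and each $D(v,\ch(v))$ takes one minimum spanning tree computation. All prizes and finite table entries are integer combinations of $\eta$ and the edge weights, with absolute value $(nb)^{O(1)}(W+\max_e w(e))$. So their encoding length is polynomial, and the total time is $b^{O(b)}|I|^{O(1)}$.
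\end{proof}

\subsection{Two-Approximation with Subsidies}

We now turn to~\eqref{eq:free}. For distinct agents $u,u'$, put $h(u,u')\coloneqq d(\bar u,\bar u')$. A path between two vertices of $T$ contains two given neighbors of a piece if and only if it contains the two edges that join them to the piece. Therefore
\begin{equation}\label{eq:h}
D(v,A)=\min\{h(F):F\text{ is a tree on }A\cup\{v\}\}.
\end{equation}
Let $\delta^*\coloneqq\OPT-K\ge0$. The next lemma bounds $\delta^*$ by means of arbitrary trees, with no antichain condition.

\begin{lemma}\label{lem:density}
If $r\in U\subseteq N$ and $F$ is a tree on $U$, then $h(F)\ge\sum_{u\in U\setminus\{r\}}(\delta^*+y_u)$.
\end{lemma}
\begin{proof}
View $F$ as a tree on $\bar U\coloneqq\{\bar u:u\in U\}$ and uncross it in $\Theta=T^\circ$. Apart from $\{0\}$, the forest $T^\circ-\bar U$ has one component for each $v\in U$. The agents in that component form a piece $R_v$ with top $v$, and its neighbors in $T^\circ$ are $\bar v$ and the nodes $\bar u$ with $u\in A(R_v)$. So Lemma~\ref{lem:uncross}, (D2) and~\eqref{eq:h} give $h(F)\ge\sum_{v\in U}D(R_v)$.

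Let $\pi^*$ be the prizes of an optimal solution of~\eqref{eq:free}. The sets $A(R_v)$ partition $U\setminus\{r\}$. Summing~\eqref{eq:rec} over the pieces $R_v$ therefore yields
\[
\sum_{v\in U}D(R_v)\ge\sum_{v\in U}(\delta^*+y_v)-\pi^*_r.
\]
The claim follows from $\pi_r^*=\delta^*+y_r$.
\end{proof}

For $v\in N$, let $\mathcal P_v$ be the cut relaxation for trees on subsets of $T_v$ that contain $v$. It has a variable $\xi_f\ge0$ for each pair $f\subseteq T_v$, a variable $t_u\in[0,1]$ for each $u\in T_v\setminus\{v\}$, and the constraints
\[
\sum_{f:\,|f\cap X|=1}\xi_f\ge t_u\qquad\text{for all } u\in X\subseteq T_v\setminus\{v\}.
\]
By the max-flow min-cut theorem, $\mathcal P_v$ has a flow formulation of polynomial size. So Algorithm~\ref{alg:two} runs in polynomial time.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Two-approximation for problem~\eqref{eq:free}}\label{alg:two}
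\KwIn{An MST game.}
\KwOut{An almost core allocation.}
$\lambda\coloneqq\min\bigl\{h\cdot\xi-\sum_u y_ut_u:(\xi,t)\in\mathcal P_r,\ \sum_u t_u=1\bigr\}$.\label{line:lambda}\;
\lIf{$\lambda\le0$}{\Return $y$}
\For{$v\in N$}{
 $\Phi_v\coloneqq\max\bigl\{\sum_u(\lambda+y_u)t_u-h\cdot\xi:(\xi,t)\in\mathcal P_v\bigr\}$, which is $0$ for a leaf.\;
 $\pi_v\coloneqq\lambda+y_v+\Phi_v$.\;
}
\Return the allocation $x$ obtained from $\pi$ by~\eqref{eq:inverse}.\;
\end{algorithm}

\begin{lemma}\label{lem:glue}
If $\lambda>0$, then the returned allocation lies in $\AC$ and has value $K+\lambda$.
\end{lemma}
\begin{proof}
A point of $\mathcal P_r$ with $t\ne0$ stays in $\mathcal P_r$ when divided by $\sum_ut_u$. By the choice of $\lambda$, its objective value in the definition of $\Phi_r$ is thus at most $0$. The same is true if $t=0$, and the origin has value $0$. Hence $\Phi_r=0$, and $x$ has surplus $\pi_r-y_r=\lambda$.

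By Lemma~\ref{lem:pieces}, it remains to verify~\eqref{eq:rec}. Fix $v$ and an antichain $A\subseteq T_v\setminus\{v\}$, and let $F$ attain the minimum in~\eqref{eq:h}. For each $u\in A$, take a point $(\xi^u,t^u)\in\mathcal P_u$ that attains $\Phi_u$. The sets $T_u$, $u\in A$, are disjoint. Let $\xi$ be the sum of the vectors $\xi^u$ and the incidence vector of $F$. Let $t$ equal $1$ on $A$, equal $t^u$ on $T_u\setminus\{u\}$ for $u\in A$, and vanish elsewhere.

We claim that $(\xi,t)\in\mathcal P_v$. Consider the constraint for $z\in X\subseteq T_v\setminus\{v\}$ with $t_z>0$, so $z\in T_u$ for some $u\in A$. If $u\in X$, then an edge of $F$ leaves $X$. If $u\notin X$, then $\xi^u$ alone contributes at least $t_z$, by the constraint of $\mathcal P_u$ for $X\cap T_u$. This proves the claim, and therefore
\[
\Phi_v\ge\sum_{u\in A}(\lambda+y_u+\Phi_u)-h(F)=\pi(A)-D(v,A).
\]
This is~\eqref{eq:rec} with $\delta=\lambda$.
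\end{proof}

To compare $\lambda$ with $\delta^*$, we use the guarantee of the Goemans--Williamson algorithm in the following form.

\begin{proposition}[\cite{GW}, see also~\cite{CRW}]\label{prop:gw}
For any non-negative edge costs $h$ on $N$ and non-negative penalties $q$ on $N\setminus\{r\}$, there is a tree $F$ on some set $U$ with $r\in U\subseteq N$ such that
\[
h(F)+2q(N\setminus U)\le2\Bigl(h\cdot\xi+\sum_{u\ne r}q_u(1-t_u)\Bigr)\qquad\text{for all }(\xi,t)\in\mathcal P_r.
\]
\end{proposition}

The relaxation in~\cite{GW} has a variable for each set of omitted vertices. A point of $\mathcal P_r$ gives a solution of that relaxation with the same cost, by taking the distribution of $\{u:t_u<\theta\}$ for uniform $\theta\in(0,1]$.

\begin{theorem}\label{thm:two}
For every MST game, an almost core allocation of value at least $\OPT/2$, possibly with negative entries, can be computed in polynomial time.
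\end{theorem}
\begin{proof}
By Lemma~\ref{lem:glue}, Algorithm~\ref{alg:two} returns a feasible allocation of value $K+\max\{\lambda,0\}$. Let $(\xi,t)$ attain the minimum in line~\ref{line:lambda}, and put $Y\coloneqq\sum_uy_ut_u\le K$. Then $h\cdot\xi=\lambda+Y$.

Apply Proposition~\ref{prop:gw} with $q_u=(\delta^*+y_u)/2$. By Lemma~\ref{lem:density}, the left-hand side is at least $2q(N\setminus\{r\})$. Hence $\sum_uq_ut_u\le h\cdot\xi$. Since $\sum_ut_u=1$, this reads $(\delta^*+Y)/2\le\lambda+Y$. We conclude that
\[
\OPT=K+\delta^*\le K+2\lambda+Y\le2(K+\lambda).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

For non-negative cost shares, Theorems~\ref{thm:eth} and~\ref{thm:scheme} show that, under ETH, the best exponent of $1/\eps$ in the logarithm of the running time is $1/2$, up to lower-order factors. The factor $\log(1/\eps)$ in our bound comes from listing the arcs that leave a cluster in Lemma~\ref{lem:dp}. We do not know whether it can be removed.

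With subsidies, and assuming $\cP\ne\cNP$, the best achievable factor lies between a constant larger than 1 and 2. Closing this gap is open. Lemma~\ref{lem:glue} rests on the fact that fractional trees in disjoint subtrees can be joined by an integral tree. A stronger tractable relaxation with this property would be a natural way to get below 2.

\begin{thebibliography}{99}
\bibitem{Bird} C.~G. Bird. On cost allocation for a spanning tree: a game theoretic approach. \emph{Networks} 6 (1976), 335--350.
\bibitem{CRW} F.~A. Chudak, T.~Roughgarden, and D.~P. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. \emph{Mathematical Programming} 100 (2004), 411--421.
\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM} 54 (2007), Article 12.
\bibitem{DKK} M.~Dvo\v{r}\'ak, I.~Kakatelis, and D.~Knop. Core stability recognition for minimum-cost spanning tree games: Parameterized perspective. arXiv:2609.18807, 2026.
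\bibitem{FKFH} U.~Faigle, W.~Kern, S.~P. Fekete, and W.~Hochst\"attler. On the complexity of testing membership in the core of min-cost spanning tree games. \emph{International Journal of Game Theory} 26 (1997), 361--366.
\bibitem{FKP} U.~Faigle, W.~Kern, and D.~Paulusma. Note on the computational complexity of least core concepts for min-cost spanning tree games. \emph{Mathematical Methods of Operations Research} 52 (2000), 23--38.
\bibitem{Gholami} I.~Gholami, M.~T. Hajiaghayi, P.~Jabbarzade, M.~Mahdavi, and C.~Yun. A 1.94281-approximation for $k$-MST. arXiv:2612.22839, 2026.
\bibitem{GW} M.~X. Goemans and D.~P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing} 24 (1995), 296--317.
\bibitem{GH81} D.~Granot and G.~Huberman. Minimum cost spanning tree games. \emph{Mathematical Programming} 21 (1981), 1--18.
\bibitem{GH84} D.~Granot and G.~Huberman. On the core and nucleolus of minimum cost spanning tree games. \emph{Mathematical Programming} 29 (1984), 323--347.
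\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63 (2001), 512--530.
\bibitem{Marx} D.~Marx. On the optimality of planar and geometric approximation schemes. In \emph{Proceedings of FOCS} (2007), 338--348.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences} 43 (1991), 425--440.
\bibitem{ZLUW} R.~Zou, B.~Lin, M.~Uetz, and M.~Walter. Algorithmic solutions for maximizing shareable costs. arXiv:2303.00052, 2023.
\end{thebibliography}

\end{document}
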